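# TCP Acknowledgment with a Sample: Nearly Tight Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Gollapudi and Panigrahi (2026) showed that a random sample of the input, at any fixed rate $\varepsilon$, brings the competitive ratio of the Bahncard problem down to $3/2$ as trips become cheap, and to $1$ if the trips also have comparable costs. They asked whether this extends to TCP acknowledgment, and whether lower bounds can be proved in their model. We show that neither guarantee extends to TCP acknowledgment with linear delay costs, and we give nearly matching algorithms. Let $\rho=e/(e-1)$ be the optimal randomized ratio without a sample. For identical packets and $\varepsilon\to0$, the optimal randomized ratio against an oblivious adversary is
$$\rho-\exp\Big(-\sqrt{2\ln\rho\cdot\ln(1/\varepsilon)}\pm O(\ln\ln(1/\varepsilon))\Big).$$
For packets of arbitrary weights it is $\rho-\Theta(\varepsilon)$. In both cases it is $1+(1+o(1))(1-\varepsilon)$ as $\varepsilon\to1$.

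## 1. Introduction

An online algorithm with a sample sees a random fraction of its input before the online process starts. For problems such as Steiner tree and facility location, the value of this advice is known as a function of the sampling rate (Argue et al., 2022; Hebbar et al., 2026). Zhu et al. (2026) brought the model to rent-or-buy problems. They consider the Bahncard problem with a fixed sampling rate, where a trip costs at most $c$ times the price of a card. Their competitive ratio tends to $3/2$ as $c\to0$, and to $1$ if all trip costs lie in $[\alpha c,c]$ for a constant $\alpha>0$. Among their open questions are an extension to TCP acknowledgment and the existence of lower bounds.

This paper addresses the two questions together. In TCP acknowledgment (Dooly et al., 2001), packets arrive over time, and each accrues delay cost at a rate given by its weight. An acknowledgment costs $1$ and clears all waiting packets. Without a sample, the optimal ratios are those of ski rental: $2$ for deterministic algorithms, and $\rho=e/(e-1)\approx1.582$ for randomized ones (Seiden, 2000; Karlin et al., 2003).

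We use the sampling model of Zhu et al. An adversary fixes the packets, with weights in $[\alpha c,c]$. Each packet is revealed in advance independently with probability $\varepsilon$, and then the whole instance arrives online. Let $R^*(\varepsilon,\alpha)$ be the optimal randomized competitive ratio, which does not depend on $c$. The classical problem has $\alpha=1$, and $\alpha=0$ allows arbitrary positive weights up to $c$.

### 1.1. Our Contributions

Our main result determines the gain $\rho-R^*$ for all $\varepsilon$ and $\alpha$, up to polylogarithmic factors.

**Theorem 1.1.** *There are absolute constants $\kappa,\kappa'>0$ with the following property. For $\varepsilon,\alpha\in(0,1]$, let*
$$L=\ln\frac1{\alpha\varepsilon},\qquad \Delta=\exp\big(-\sqrt{2L\ln\rho}\,\big).$$
*Then*
$$\kappa\big(\varepsilon+(1+L)^{-5/2}\Delta\big)\le\rho-R^*(\varepsilon,\alpha)\le\kappa'\big(\varepsilon+(1+L)^{1/2}\Delta\big).$$
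*For arbitrary weights, $\kappa\varepsilon\le\rho-R^*(\varepsilon,0)\le\kappa'\varepsilon$.*

Thus, for small fixed $\varepsilon$, no algorithm is $3/2$-competitive, even for identical packets of vanishing weight. On the other hand, the gain for identical packets decays more slowly than every positive power of $\varepsilon$. A bound on the ratio of the weights is necessary for this, since the gain is otherwise linear in $\varepsilon$.

As a warm-up, we treat dense samples. We show that $R^*>1$ for every $\varepsilon<1$, and we find the first-order behavior as $\varepsilon\to1$ (Theorem 4.1). Our proofs also give the rate at which the classical ratio, with no sample and no additive constant, approaches $\rho$ as the number of packets grows (Corollary 5.7).

All lower bounds on $R^*$ allow an additive constant. Our algorithms are randomized and need none. The constants in Theorem 1.1 are not optimized and are far from practical.

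## 2. Related Work

**TCP Acknowledgment.** Dooly et al. (2001) introduced the problem and settled its deterministic ratio. Seiden (2000) proved the randomized lower bound $\rho$ using bursts of rapidly growing size, and Karlin et al. (2003) matched it. Our hard instances follow Seiden's idea. What we add is a choice of burst sizes small enough to escape the sample, and a proof that this choice is nearly optimal. Our algorithms build on the primal-dual algorithm and random-shift rounding of Buchbinder et al. (2007). Recent work studies tail constraints (Basiak et al., 2026, who also extend Seiden's construction), general delay costs (Bhore et al., 2026) and Poisson arrivals (Lu et al., 2026).

**Rent-or-Buy with Predictions.** Bamas et al. (2020) use a predicted acknowledgment schedule to speed up or slow down the primal-dual updates. We also vary this speed, but we do so according to the recent volume of traffic and the sample. The closest work to ours is Zhu et al. (2026), which treats ski rental and the Bahncard problem. We know of no earlier bounds specific to TCP acknowledgment with a sample.

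**Online Algorithms with a Sample.** The model is due to Kaplan et al. (2020). It was developed for minimization problems by Argue et al. (2022), Gupta et al. (2024) and Hebbar et al. (2026). Our warm-up algorithm charges unsampled requests to sampled ones, as in boosted sampling (Gupta et al., 2004) and in Gupta et al. (2024). Banerjee et al. (2026) study a different use of sampling, in which the subsample is itself the instance to be served.

## 3. Problem Definition

An instance $\mathcal I$ is a finite multiset of packets $(w_j,t_j)$, with weight $w_j>0$ and arrival time $t_j\ge0$. Packets with the same arrival time are revealed together.

**A Solution.** A solution is a finite set of acknowledgment times. Packet $j$ is cleared by the first acknowledgment $\tau\ge t_j$ and pays $w_j(\tau-t_j)$. The cost of a solution is its number of acknowledgments plus these payments. We write $\mathrm{OPT}(\mathcal I)$ for the minimum cost and fix an optimal solution $\mathcal S^*$. Every element of $\mathcal S^*$ is an arrival time.

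**A Sampled Instance.** The sample $\hat{\mathcal I}$ contains each packet independently with probability $\varepsilon$. The algorithm receives $\hat{\mathcal I}$, $\varepsilon$, $\alpha$ and $c$ in advance. We do not rescale the sampled weights.

**Competitive Ratio.** An algorithm is $R$-competitive if there is a constant $b$ such that its expected cost is at most $R\cdot\mathrm{OPT}(\mathcal I)+b$ for every $\mathcal I$. The expectation is over the sample and the algorithm's coins. The infimum of achievable $R$ is $R^*(\varepsilon,\alpha)$.

**Normalization.** Multiplying all weights by a constant and dividing all times by it preserves every cost. Hence $c$ plays no role, and for $\alpha>0$ we take the weights to lie in $[1,1/\alpha]$.

## 4. Warm-Up: Dense Samples

When few packets are missing from the sample, it is enough to repair the sample's optimal solution online.

**Algorithm.** Maintain a plan of future acknowledgments, initially an optimal solution for $\hat{\mathcal I}$. When an unsampled packet arrives, compute an optimal solution for that packet together with the sampled packets that follow it. Adopt it as the plan if the current plan is empty or has a later first acknowledgment.

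**Analysis.** This algorithm is optimal to first order as $\varepsilon\to1$.

**Theorem 4.1.** *Let $\alpha\in[0,1]$, $\varepsilon\in(0,1)$ and $q=1-\varepsilon$. Then*
$$1+q\cdot\frac{2-\sqrt q}{2+3\sqrt q}\ \le\ R^*(\varepsilon,\alpha)\ \le\ \frac1\varepsilon .$$

The proof is in Appendix B.

## 5. TCP Acknowledgment with Sparse Samples

### 5.1. The Lower Bound

The hard instance is a chain of ski rental games, each played with a heavier burst than the last. Game $j$ is reached with probability only $\rho^{-j}$, so the growth factor can shrink along the chain. This keeps the whole chain small enough that the sample usually misses it.

**Theorem 5.1.** *For $\varepsilon,\alpha\in(0,1]$, we have $R^*(\varepsilon,\alpha)\ge\rho-O\big(\varepsilon+(1+L)^{1/2}\Delta\big)$.*

*Proof.* Let $p=1/\rho=1-1/e$ and $k=\lfloor\sqrt{2L/\ln\rho}\rfloor-3$, so that $p^k\le\rho^4\Delta$. We may assume $\varepsilon<1$ and $k\ge1$, since otherwise the claim follows from $R^*\ge1$.

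*The bursts.* Define integers
$$b_0=1,\qquad B_j=b_0+\dots+b_j,\qquad b_j=\lceil\rho^{k-j}\rceil B_{j-1}\quad(1\le j\le k).$$
Burst $j$ consists of $\lceil\alpha b_j\rceil$ simultaneous packets of equal weight, with total weight $b_j$. The individual weights lie in $[1,1/\alpha]$. Since $3\le\rho^{5/2}$,
$$B_k\le\prod_{i=0}^{k-1}(2+\rho^i)\le3^k\rho^{k(k-1)/2}\le\rho^{k^2/2+2k}.$$
As $\alpha\varepsilon\le\rho^{-(k+3)^2/2}$, it follows that
$$\alpha\varepsilon B_k\le p^k.\tag{1}$$

Let $X_0,\dots,X_{k-1}$ be independent exponential variables of mean $1$. Burst $0$ arrives at time $0$. After burst $j<k$, if $X_j<1$, then burst $j+1$ arrives $X_j/b_j$ time units later. Otherwise the instance ends. Let $J$ be the index of the last burst and $\mu=\mathbb E[J+1]$. Then $\mathbb P[J\ge j]=p^j$ for $j\le k$. Comparison with a geometric variable gives $1\le\mu\le e$ and $\mathbb E[(J+1)^2]\le2e^2-e<13$.

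*The optimum.* Acknowledge once, at the last burst. We use three facts: $\mathbb E[X_j\mathbf 1_{X_j<1}]=1-2/e$, $\ B_j/b_j\le1+p^{k-j}$, and $1=p^k+e^{-1}\sum_{j<k}p^j$. They give
$$\mathbb E[\mathrm{OPT}]\le1+\Big(1-\frac2e\Big)\sum_{j<k}p^j\frac{B_j}{b_j}\le p\mu+(k+1)p^k.\tag{2}$$

*The algorithm.* Fix a deterministic algorithm and run it with the empty sample. Condition on the history up to the arrival of burst $j$. Let $z/b_j$ be the time it would wait before acknowledging if nothing else arrived, and let $z'=\min\{z,1\}$. Put $Z_j=X_j$ if $j<k$ and $X_j\le z'$, and put $Z_j=1+z'$ otherwise.

Almost surely, the algorithm pays at least $Z_j$ from the arrival of burst $j$ until just before the next burst, or until the end if there is none. For $j<k$, the conditional expectation of $Z_j$ is
$$\mathbb E[\min\{X_j,z'\}]+\mathbb P[X_j>z']=1,$$
and $Z_k\ge1$. Hence $\mathbb E\big[\sum_{j\le J}Z_j\big]\ge\mu$.

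Given the instance, the true sample is nonempty with probability at most $\varepsilon(\alpha B_k+J+1)$. Since $Z_j\le2$, inequality (1) shows that the expected cost with the true sample is at least
$$\mu-2\varepsilon\,\mathbb E\big[(J+1)(\alpha B_k+J+1)\big]\ge\mu-6p^k-26\varepsilon.\tag{3}$$
The ratio of (3) to (2) is at least $\rho-O(\varepsilon+kp^k)$. Lemma A.2 completes the proof. $\square$

### 5.2. Algorithm 5.2: A Paced Clock

Both matching algorithms are instances of one template. With $\delta=0$ and $\psi\equiv0$, the template would be a continuous-time form of the algorithm of Buchbinder et al. (2007).

**Algorithm 5.2.** The parameters are $0<\delta\le\eta\le10^{-3}$ and a nondecreasing function $d:[0,\infty)\to[0,\eta^4/6]$ with $d(0)=0$. Set $\theta=1/(e^{1+\delta}-1)$ and $R=1+\theta$. Then
$$\ln(R/\theta)=1+\delta,\qquad \tfrac12<\theta<\tfrac35,\qquad R\le\rho-\delta/2.$$

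The algorithm runs a continuous nondecreasing *clock* $u(t)$ with $u(0)=0$. We call its values *levels*. Packet $j$ receives the *stamp* $u_j=u(t_j)$. It is *active* from its arrival until its *age* $u(t)-u_j$ reaches $1$. The clock rests exactly when no packet is active.

Write $w(a,b]$ for the total weight of the packets with stamps in $(a,b]$. For a level $x\in[0,u(\infty))$, let $t(x)$ be the last time at which the clock shows $x$. At that time the algorithm knows
$$N(x)=w(x-1,x],\qquad Y(x)=w(x-1+2\eta,x],\qquad S(x)=\sum_{u_j\in(x-1,x]}w_j(x-u_j+\theta).$$
Here $N$ is the active weight, and $Y$ omits the packets that are about to become inactive.

At time $t(x)$, a *pacing rule* chooses a value $\psi(x)\in[0,d(Y(x))]$. Set $\psi(x)=0$ for $x<0$, and let
$$\Psi(x)=\frac1\eta\int_{x-\eta}^x\psi(y)\,dy,\qquad\text{so that}\qquad\Psi'(x)=\frac{\psi(x)-\psi(x-\eta)}{\eta}.$$
The clock leaves level $x$ with speed $S(x)/(1-\Psi'(x))$. Both of our pacing rules are right-continuous step functions with finitely many steps, so the clock is obtained by solving finitely many linear differential equations. Since $|\Psi'|\le1/2$,
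$$\tfrac13N(x)\le\text{speed at level }x\le\tfrac{16}{5}N(x).\tag{4}$$

Finally, the algorithm draws $U$ uniformly from $(0,1)$. It acknowledges whenever the clock first reaches a point of $U+\mathbb Z$. The clock does not depend on $U$.

**Analysis.** For an arrival time $\tau$, define its *overrun* by
$$\mathsf{over}(\tau)=\int_\tau^\infty\big(\text{weight of the packets with }t_j\le\tau\text{ that are active at time }t\big)\,dt.$$

**Lemma 5.2.** *For every fixed sample, the expected cost of Algorithm 5.2 is at most*
$$R\Big(\mathrm{OPT}(\mathcal I)+\sum_{\tau\in\mathcal S^*}(\mathsf{over}(\tau)-1)\Big).$$

*Proof.* The expected number of acknowledgments is $u(\infty)$. We have $\Psi(0)=0$. Also $\Psi(u(\infty))=0$, because $Y$ vanishes on the last $2\eta$ of the clock's range. Therefore
$$u(\infty)=\int(1-\Psi'(u))\,u'\,dt=\int\sum_{j\text{ active}}w_j(\mathrm{age}_j+\theta)\,dt.$$
An active packet is still waiting with probability at most $1-\mathrm{age}_j$, and a packet of age $1$ has been cleared. So the expected cost is at most $R\int\sum_{j\text{ active}}w_j\,dt$.

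Split the active period of each packet at the time $\tau\in\mathcal S^*$ that clears it. The earlier parts contribute at most the delay cost of $\mathcal S^*$, which is $\mathrm{OPT}(\mathcal I)-|\mathcal S^*|$. The later parts contribute at most $\sum_\tau\mathsf{over}(\tau)$. $\square$

Without pacing, an isolated burst has overrun $1+\delta$, which is too large. Pacing gives the clock a lead $\Psi$ early in the life of the burst and returns the lead near the end, and this reduces the overrun. A second burst that arrives in between inherits the lead and needs one about $\rho$ times larger. We will see that this is a difficulty only when the second burst is much heavier than the first, as it is in Section 5.1.

For an arrival time $\tau$, let
$$v=u(\tau),\qquad M=w(v-1+\eta,v],\qquad M'=w(v-1+\eta,v-\eta^2],\qquad D=d(M).$$
The packets with stamps in $(v-\eta^2,v]$ are *fresh*, and their weight is $M-M'$. We call $\tau$ *critical* if
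$$M'<\frac{6DM}{\eta^3}\qquad\text{and}\qquad w(v,v+1-\eta]<\frac M4 .$$

**Lemma 5.3.** *Let $\tau$ be an arrival time.*

1. *For $x\in[v-\eta,v]$, we have $\psi(x)\le D$.*
2. *If $x\in[v-\eta,v-\eta^2]$ and $Y(x)>0$, then $Y(x)\le M'$, all fresh packets arrive in $(t(x),\tau]$, and $\tau\le t(x)+3\eta/Y(x)$.*
3. *If $\tau$ is critical, then $M'<\eta M$. Moreover, $N(v+s)\le5M/4$ for $s\in[\eta,1-\eta]$, and $Y(v+s)\ge(1-\eta)M$ for $s\in[0,1-3\eta]$.*

**Lemma 5.4.** *Every arrival time $\tau$ satisfies*
$$\mathsf{over}(\tau)\le1+\delta+\frac{\Psi(v)}\theta-\int_0^1\frac{\Psi(v+s)}{(s+\theta)^2}\,ds\le2.\tag{5}$$
*If $\tau$ is not critical, then $\mathsf{over}(\tau)\le1+\delta-D$.*

Both lemmas are proved in Appendix C.

### 5.3. Algorithm 5.3: A Linear Gain for Arbitrary Weights

With arbitrary weights, a heavy burst can be a single packet, which the sample reveals with probability $\varepsilon$. We therefore use a lead of order $\varepsilon$. We pay for it by skipping an acknowledgment whenever the sample shows that a heavy packet is imminent.

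**Algorithm 5.3.** Let $\eta=10^{-3}$, $D=\varepsilon\eta^4/6$, $\delta=D/3$, and $d(z)=D$ for all $z>0$. Run Algorithm 5.2 with $\psi(x)=D$ if $Y(x)\ge N(x)/2$, and $\psi(x)=0$ otherwise.

Call a level $x$ *skippable* if the sampled packets arriving in $\big(t(x),\,t(x)+\frac1{4N(x)}\big]$ have weight at least $12N(x)$. Omit every acknowledgment that falls on a skippable level, unless the preceding one was omitted.

**Analysis.** The following theorem is proved in Appendix D.

**Theorem 5.5.** *For arbitrary positive weights, Algorithm 5.3 has expected cost at most $(\rho-\Omega(\varepsilon))\,\mathrm{OPT}(\mathcal I)$.*

### 5.4. Algorithm 5.4: A Larger Gain for Comparable Weights

Now let the weights lie in $[1,1/\alpha]$. We let the lead grow with the traffic until bursts are large enough to be reliably visible in the sample. From then on, the algorithm returns its lead just before such a burst arrives.

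**Algorithm 5.4.** Assume $L\ge10^6$, and set
$$\eta=L^{-1/2},\qquad W=\frac{12L}{\alpha\varepsilon},\qquad\frac1\lambda=\frac1\rho-70\eta,\qquad h(y)=y+\frac{y^2}{2\ln\lambda}.$$
Note that $\rho<\lambda<2$. For $0<z\le4W$, let
$$d(z)=\frac{\eta^4}{6}e^{-y},\qquad\text{where }y\ge0\text{ solves }h(y)=\ln\frac{4W}z.$$
Let $d(z)=\eta^4/6$ for $z>4W$, and let $\delta=\eta\,d(1)$.

There is an *alarm* at level $x$ if $Y(x)>0$ and the sampled packets arriving in the *window* $(t(x),\,t(x)+3\eta/Y(x)]$ have weight at least $\varepsilon\max\{Y(x),W\}$. Run Algorithm 5.2 with $\psi(x)=0$ during alarms and $\psi(x)=d(Y(x))$ otherwise.

**Analysis.** The clock now depends on the sample. The times in $\mathcal S^*$ do not, so Lemma 5.2 lets us apply concentration around one fixed time at a time. The details are in Appendix E.

**Theorem 5.6.** *For weights in $[1,1/\alpha]$ and $L\ge10^6$, Algorithm 5.4 has expected cost at most $(\rho-\Omega(L^{-5/2}\Delta))\,\mathrm{OPT}(\mathcal I)$.*

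*Proof of Theorem 1.1.* The right inequality is Theorem 5.1. For $L\ge10^6$, the left inequality follows by using the better of Algorithms 5.3 and 5.4. For smaller $L$, we have $\varepsilon\ge e^{-L}=\Omega(1)$, so Theorem 5.5 suffices. For arbitrary weights, combine Theorem 5.5 with $R^*(\varepsilon,0)\ge R^*(\varepsilon,\alpha)$, and let $\alpha\to0$ in Theorem 5.1. $\square$

**Corollary 5.7.** *Consider instances with at most $n$ identical packets, where $n$ is known and there is no sample. As $n\to\infty$, the optimal randomized ratio with no additive constant is*
$$\rho-\exp\big(-\sqrt{2\ln\rho\cdot\ln n}\pm O(\ln\ln n)\big).$$

*Proof.* Use the parameters for $\alpha=1$ and $\varepsilon=1/n$. By (1), the instances of Section 5.1 have at most $n$ packets. Every algorithm without a sample pays at least $\mu$ on them in expectation, so (2) gives the lower bound.

For the upper bound, run Algorithm 5.4 with alarms disabled. Appendix E uses the sample only to exclude false alarms and to handle the case $M>4W$. Neither can occur here. $\square$

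## 6. Closing Remarks

Ski rental and TCP acknowledgment have the same worst-case ratios, but a sample separates them. For cheap identical requests and a small fixed sampling rate, the first has ratio near $1$ (Zhu et al., 2026), while the second stays near $e/(e-1)$. Some questions remain.

1. What is the correct power of $L$ in Theorem 1.1?
2. What is the best deterministic ratio with no additive constant?
3. Our lower bounds use the fact that a single waiting packet eventually costs as much as an acknowledgment. What happens if the total delay cost of each packet is capped at a small value?

# A. Standard Results

**Theorem A.1** (Chernoff bounds). *Let $X$ be a sum of independent random variables with values in $[0,1]$. Then $\mathbb P[X\le\mathbb E[X]/2]\le e^{-\mathbb E[X]/8}$, and $\mathbb P[X\ge2m]\le e^{-m/3}$ for every $m\ge\mathbb E[X]$.*

The next lemma is Yao's principle, with repetition to absorb the additive constant.

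**Lemma A.2.** *Consider a distribution on nonempty instances with weights in $[1,1/\alpha]$, arrival times in $[0,T]$, and $\mathbb E[\mathrm{OPT}]<\infty$. Suppose that every deterministic algorithm with a sample has expected cost at least $r\,\mathbb E[\mathrm{OPT}]$. Then $R^*(\varepsilon,\alpha)\ge r$.*

*Proof.* Place $m$ independent copies in consecutive half-open periods of length $T+1$, and run an $R$-competitive algorithm. Fix its coins, and fix all copies but one together with their samples.

For the remaining copy, follow the algorithm until local time $T$, and then acknowledge if a packet is waiting. This is a deterministic algorithm for one copy. It costs no more than the original algorithm pays in that period, since a packet still waiting after time $T$ forces a further cost of at least $1$ within the period.

Summing over the copies gives $mr\,\mathbb E[\mathrm{OPT}]\le Rm\,\mathbb E[\mathrm{OPT}]+b$. Let $m\to\infty$. $\square$

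# B. Proof of Theorem 4.1

**Lower bound.** It suffices to take $\alpha=1$. Let $\ell=\sqrt q$. A unit packet arrives at time $0$. With probability $1/(1+\ell)$, a second one arrives at a uniform time $X\in(0,\ell)$. The optimum is $1$ or $1+X$, so
$$\mathbb E[\mathrm{OPT}]=\frac{2+3\ell}{2(1+\ell)}.$$

Fix a deterministic algorithm, and condition on whether the first packet is sampled. Let $z$ be the time of its first acknowledgment when no second packet has been sampled or has arrived.

With probability $\ell/(1+\ell)$ there is no second packet, and the algorithm exceeds the optimum by at least $z$. An unsampled second packet arrives at $x\in(0,\ell)$ with density $q/(\ell(1+\ell))=\ell/(1+\ell)$. If $x>z$, the excess is at least $1+z-x$. So the expected excess is at least
$$\frac\ell{1+\ell}\Big(z+\int_{\min\{z,\ell\}}^\ell(1+z-x)\,dx\Big)\ge\frac\ell{1+\ell}\Big(\ell-\frac{\ell^2}2\Big).$$
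Divide by $\mathbb E[\mathrm{OPT}]$ and apply Lemma A.2.

**Upper bound.** Index the packets by arrival time, breaking ties by weight, and process arrivals before acknowledgments at the same instant. Among packets with the same time and weight, the algorithm marks a uniformly random subset of the correct size as sampled. This preserves the distribution of the sample.

Let $\hat{\mathcal I}_i$ be the set of sampled packets with index greater than $i$, and put
$$V_i=\mathrm{OPT}(\hat{\mathcal I}_i),\qquad m_i=\mathrm{OPT}(\{i\}\cup\hat{\mathcal I}_i)-V_i.$$
The sum of $m_i$ over the sampled packets telescopes to $\mathrm{OPT}(\hat{\mathcal I})\le\mathrm{OPT}(\mathcal I)$. Since $m_i$ is independent of whether $i$ is sampled, $\mathbb E[\sum_im_i]\le\mathrm{OPT}(\mathcal I)/\varepsilon$.

Define the *forecast* as the total cost that the algorithm would incur if no further unsampled packet arrived. It starts at $\mathrm{OPT}(\hat{\mathcal I})$. Suppose that an unsampled packet $i$ arrives, and let $a$ be the first acknowledgment of the newly computed solution. This solution and the current plan each cost at least $V_i$ on $\hat{\mathcal I}_i$. In particular, $w_i(a-t_i)\le m_i$.

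If the plan is kept, the forecast rises by at most $w_i(a-t_i)$. If it is replaced, the earlier waiting packets are cleared no later than before, and a cost of at least $V_i$ is replaced by $V_i+m_i$. In both cases the forecast rises by at most $m_i$. Hence the final cost is at most $\sum_im_i$. $\square$

# C. Proofs of Lemmas 5.3 and 5.4

A packet arriving at $\tau$ keeps the clock moving until level $v+1$. So $t(v)=\tau$, and a packet has $t_j\le\tau$ exactly when its stamp is at most $v$.

*Proof of Lemma 5.3.* For $x\in[v-\eta,v]$, the stamps counted in $Y(x)$ lie in $(v-1+\eta,x]$. This gives $Y(x)\le M$, which proves part 1. It also gives $Y(x)\le M'$ when $x\le v-\eta^2$.

The packets counted in $Y(x)$ stay active throughout $[t(x),\tau]$. By (4), $(\tau-t(x))\,Y(x)/3\le v-x\le\eta$. When $x\le v-\eta^2$, the fresh packets have stamps above $x$, so they arrive after $t(x)$. This proves part 2.

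For part 3, the bound $D\le\eta^4/6$ gives $M'<\eta M$. For $s\in[\eta,1-\eta]$, we have $N(v+s)\le M+w(v,v+1-\eta]$. For $s\in[0,1-3\eta]$, every fresh packet is counted in $Y(v+s)$. $\square$

*Proof of Lemma 5.4.* For $s\in[0,1)$, let
$$A(s)=w(v+s-1,v],\qquad f(s)=\frac{A(s)}{S(v+s)}.$$
Changing variables from time to level gives
$$\mathsf{over}(\tau)=\int_0^1f(s)\,\big(1-\Psi'(v+s)\big)\,ds.$$
At level $v+s$, the packets counted in $A(s)$ have age at least $s$. Hence $f(s)\le1/(s+\theta)$. Define the slack
$$\Gamma=\int_0^1\Big(\frac1{s+\theta}-f(s)\Big)ds\ge0.$$
Using $1-\Psi'\ge1/2$ and then integrating by parts,
$$\begin{aligned}\mathsf{over}(\tau)&\le\int_0^1\frac{1-\Psi'(v+s)}{s+\theta}\,ds-\frac\Gamma2\\&=1+\delta+\frac{\Psi(v)}\theta-\frac{\Psi(v+1)}R-\int_0^1\frac{\Psi(v+s)}{(s+\theta)^2}\,ds-\frac\Gamma2.\end{aligned}$$
Since $\Psi\ge0$ and $\Psi(v)/\theta\le2D$, this proves (5). It also gives $\mathsf{over}(\tau)\le1+\delta+2D-\Gamma/2$. It remains to show that $\Gamma\ge6D$ when $\tau$ is not critical.

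**Case 1:** $M'\ge6DM/\eta^3$. For $s\in[0,\eta]$ we have $A(s)\ge M$. So at least an $M'/M$ fraction of the weight $A(s)$ is not fresh and has age at least $s+\eta^2$. With $m=\eta^2M'/M$, this gives $f(s)\le1/(s+\theta+m)$. Since $s+\theta+m\le1$, the integrand of $\Gamma$ is at least $m$. Thus $\Gamma\ge\eta m\ge6D$.

**Case 2:** $w(v,v+1-\eta]\ge M/4$. For $s\in[1-\eta,1)$, all of this weight is active at level $v+s$, and $A(s)\le M$. Therefore
$$S(v+s)\ge A(s)(s+\theta)+\theta M/4\ge A(s)\big(s+\theta+\tfrac18\big).$$
Since $s+\theta\le8/5$, the integrand of $\Gamma$ is at least $1/24$. Thus $\Gamma\ge\eta/24\ge6D$. $\square$

# D. Proof of Theorem 5.5

The clock of Algorithm 5.3 does not depend on the sample. We bound the cost without omissions, and then the savings from omissions. Below, $|\cdot|$ denotes Lebesgue measure.

**Cost without omissions.** If $\tau\in\mathcal S^*$ is not critical, Lemma 5.4 gives $\mathsf{over}(\tau)\le1$. For critical $\tau$, let
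$$H_\tau=\{x\in[v-\eta,v-\eta^2]:\psi(x)>0\}.$$
Then $\Psi(v)\le\eta D+D|H_\tau|/\eta$. By Lemma 5.3(3), $\psi(v+s)=D$ for $s\in[\eta,1-3\eta]$. So $\Psi(v+s)=D$ for $s\in[2\eta,1-3\eta]$, and the integral in (5) is at least $(1-5\eta)D/R^2\ge0.38D$. Since $\delta=D/3$,
$$\mathsf{over}(\tau)\le1+2D|H_\tau|/\eta.$$

Each level lies in at most two of the sets $H_\tau$. Otherwise there are consecutive times $\tau_1<\tau_2<\tau_3$ in $\mathcal S^*$ with $u(\tau_3)-u(\tau_1)\le\eta$. Let $b$ be the weight that $\mathcal S^*$ clears at $\tau_2$. Then $b(\tau_3-\tau_2)\ge1$, or deleting $\tau_2$ would improve $\mathcal S^*$. These packets arrived after $\tau_1$, so they are active throughout $[\tau_2,\tau_3]$. By (4), the clock advances by at least $1/3>\eta$, a contradiction.

Let $H$ be the union of the sets $H_\tau$. By Lemma 5.2, the expected cost without omissions is at most
$$R\cdot\mathrm{OPT}(\mathcal I)+4RD|H|/\eta.\tag{6}$$

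**Each omission saves at least $1/2$.** Suppose that the acknowledgment at level $x$ is omitted. The preceding one, if any, was sent, so almost surely the waiting weight is $N(x)$.

By time $t(x)+1/(4N(x))$, further packets of weight at least $12N(x)$ have arrived, and they stay active until level $x+1$. By (4), the clock reaches $x+1$ by time $t(x)+1/(2N(x))$. That acknowledgment is sent, so the omission adds delay cost at most $1/2$.

At least half of the acknowledgments at skippable levels are omitted. Averaged over $U$, the savings are therefore at least one quarter of the measure of the skippable levels.

**Levels in $H$ are often skippable.** Let $x\in H_\tau$. By Lemma 5.3(2) and $N(x)\le2Y(x)$, the fresh packets arrive in $(t(x),\,t(x)+1/(4N(x))]$. Also
$$12N(x)\le24M'<144DM/\eta^3=24\eta\varepsilon M\le\varepsilon M/4.$$
The fresh packets have weight $F\ge M/2$. Their sampled weight lies in $[0,F]$ and has mean $\varepsilon F$, so it is at least $\varepsilon F/2$ with probability at least $\varepsilon/2$. Hence $x$ is skippable with probability at least $\varepsilon/2$.

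The expected savings are thus at least $\varepsilon|H|/8$, which covers the last term of (6). The expected cost is at most $R\cdot\mathrm{OPT}(\mathcal I)$, and $R\le\rho-\varepsilon\eta^4/36$. $\square$

# E. Proof of Theorem 5.6

**Lemma E.1.** *The parameters of Algorithm 5.4 have the following properties.*

1. *The function $d(z)$ is nondecreasing, and $d(z)/z$ is nonincreasing.*
2. *For $0<z\le4W$, we have $d\big(6d(z)z/\eta^3\big)\le d(z)/\lambda$.*
3. *We have $\delta=\Omega(L^{-5/2}\Delta)$ and $\delta\ge28e^{-L}$.*

*Proof.* For $z\le4W$, let $y$ be as in the definition of $d(z)$. It decreases with $z$, and $d(z)/z$ is proportional to $\exp(y^2/(2\ln\lambda))$. Beyond $4W$, the function $d$ is constant. This proves part 1.

For part 2, put $z'=6d(z)z/\eta^3=\eta e^{-y}z$. Then
$$\ln\frac{4W}{z'}=h(y)+y+\ln\frac1\eta\ge h(y)+y+\frac32\ln\lambda=h(y+\ln\lambda).$$

For part 3, the bound $h(y)\ge y^2/(2\ln\lambda)$ gives
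$$\delta\ge\frac{\eta^5}6\exp\big(-\sqrt{2\ln\lambda\cdot\ln(4W)}\,\big).$$
Here $\ln\lambda=\ln\rho+O(L^{-1/2})$ and $\ln(4W)=L+\ln(48L)$. So the square root equals $\sqrt{2L\ln\rho}+O(1)$. It is also at most $2\sqrt L$, which gives $\delta\ge28e^{-L}$ for $L\ge10^6$. $\square$

Fix $\tau\in\mathcal S^*$. Call the sample *good* if it satisfies the following two conditions, neither of which refers to the clock.

- **(G1)** For every $t>\tau$, if the packets arriving in $(\tau,t]$ have weight $y$, then their sampled weight is less than $\varepsilon\max\{2y,W\}$.
- **(G2)** For every $t<\tau$, if the packets arriving in $(t,\tau]$ have weight $y\ge2W$, then their sampled weight is at least $\varepsilon y/2$.

**Lemma E.2.** *The sample is good with probability at least $1-14e^{-L}$.*

*Proof.* Let $\gamma=\alpha\varepsilon=e^{-L}$. For a fixed set of weight $y$, the sampled weight multiplied by $\alpha$ is a sum of independent $[0,1]$ variables with mean $\gamma y$. The sets in each condition are nested, and their weights differ by at least $1$. In (G1), among the sets of weight below $W/2$, it suffices to check the largest.

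By Theorem A.1, the failure probability is at most
$$e^{-\gamma W/6}+\sum_{i\ge0}e^{-\gamma(W/2+i)/3}+\sum_{i\ge0}e^{-\gamma(2W+i)/8}\le\Big(3+\frac{11}\gamma\Big)e^{-\gamma W/6}\le14e^{-L}.\qquad\square$$

**Lemma E.3.** *If the sample is good, then $\mathsf{over}(\tau)\le1-\delta$.*

*Proof.* Since $M\ge1$, we have $\eta D\ge\delta$. If $\tau$ is not critical, the claim follows from Lemma 5.4. Suppose that $\tau$ is critical. We bound the two terms of (5) that involve $\Psi$.

*The lead after $\tau$ is large.* Let $x=v+s$ with $s\in[\eta,1-14\eta]$. By Lemma 5.3(3), the window at $x$ has length at most $3\eta/((1-\eta)M)$. By the same lemma and (4), the clock's speed is at most $4M$ on $[v+\eta,v+1-\eta]$. So the clock advances by less than $13\eta$ during the window and stays below $v+1-\eta$.

The packets arriving after $\tau$ and up to the end of the window therefore have weight less than $M/4$. By (G1), their sampled weight is less than $\varepsilon\max\{M/2,W\}\le\varepsilon\max\{Y(x),W\}$. So there is no alarm at $x$, and Lemma E.1(1) gives $\psi(x)\ge(1-\eta)D$.

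Consequently $\Psi(v+s)\ge(1-\eta)D$ for $s\in[2\eta,1-14\eta]$. The function $(s+\theta)^{-2}$ is at most $4$ and has integral $1/(\theta R)$ over $[0,1]$. Hence
$$\int_0^1\frac{\Psi(v+s)}{(s+\theta)^2}\,ds\ge(1-\eta)D\Big(\frac1{\theta R}-64\eta\Big)\ge\frac D{\theta R}-66\eta D.\tag{7}$$

*The inherited lead is small.* We claim that $\psi(x)\le D/\lambda$ for $x\in[v-\eta,v-\eta^2]$. We may assume $Y(x)>0$, so Lemma 5.3(2) applies.

- If $M\le4W$, then Lemma E.1(2) gives $\psi(x)\le d(M')\le d(6DM/\eta^3)\le D/\lambda$.
- If $M>4W$, then the window at $x$ contains $(t(x),\tau]$. The packets arriving in this interval have weight $y\ge(1-\eta)M\ge2W$. Since $Y(x)\le M'<\eta M$, condition (G2) shows that their sampled weight is at least $\varepsilon y/2\ge\varepsilon\max\{Y(x),W\}$. So there is an alarm, and $\psi(x)=0$.

Together with Lemma 5.3(1), the claim gives $\Psi(v)\le D/\lambda+\eta D$.

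Substitute this bound and (7) into (5), and use $R\le\rho$ and $1/2<\theta<1$:
$$\mathsf{over}(\tau)\le1+\delta+\frac D\theta\Big(\frac1\lambda-\frac1\rho\Big)+68\eta D\le1+\delta-2\eta D\le1-\delta.\qquad\square$$

*Proof of Theorem 5.6.* By (5), the overrun never exceeds $2$. Lemmas E.1–E.3 therefore give, for every $\tau\in\mathcal S^*$,
$$\mathbb E[\mathsf{over}(\tau)]\le1-\delta+28e^{-L}\le1.$$
By Lemma 5.2, the expected cost is at most $R\cdot\mathrm{OPT}(\mathcal I)$, where $R\le\rho-\delta/2=\rho-\Omega(L^{-5/2}\Delta)$. $\square$
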